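# OPTIMAL CONVERGENCE EXPONENTS FOR RESTORING BLURRED IMAGES WITH RICIAN NOISE, AND A CONVEX MODEL THAT ATTAINS THEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a periodic image with values in $[0,1]$ and bounded total variation can be restored from $N$ pixels degraded by a known blur and by Rician noise of known level. The blur is the identity, a nonnegative elliptic kernel of any order $\beta>0$, or a horizontal motion blur acting on images with a black margin. For every $L^q$ loss, $1\le q<\infty$, we find the exact exponent of the minimax risk. A single strictly convex total variation model attains all these exponents. The optimal mean squared error has order $N^{-1/3}$ for denoising and, up to logarithms, $N^{-1/6}$ for motion blur. For $\beta\ge1$, the exponent is that of Gaussian noise with a blur of order $\beta+1$. For $0<\beta<1$, a third regime appears. The rates follow from bounds on the recoverable contrast at each resolution, with constants independent of the noise level.

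**Key words.** Convexity, deblurring, minimax rate, Rician noise, total variation.

**AMS subject classifications.** 62C20, 62G08, 65J22, 90C25, 94A08

## 1. Introduction

Magnetic resonance scanners measure a complex signal and usually display its modulus. The noise in the displayed image is therefore Rician. It resembles Gaussian noise in bright regions, but not in dark ones. Variational models adapted to it have been analyzed for existence, uniqueness and convergence of algorithms. This paper asks how small the restoration error can be made, and whether a convex model can reach that limit.

Let $\Omega=[0,1)^2$, with periodic boundary conditions, be divided into $N=n^2$ pixels, where $n$ is a power of two. Let $S$ denote averaging over pixels. We observe

$$f=\sqrt{(SAu+\eta_1)^2+\eta_2^2},\tag{1.1}$$

where the pixel values of $\eta_1,\eta_2$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. We consider three types of blur $A$, each with an order $\beta$.

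* **(Id)** $A$ is the identity, and $\beta=0$.
* **(El)** $A$ is convolution with a probability density $K$ on $\mathbb R^2$ that is bounded below by a positive constant near the origin. For some $\beta>0$ and all multi-indices $\alpha$,
$$|\widehat K(\xi)|\ge c(1+|\xi|)^{-\beta},\qquad |\partial^\alpha\widehat K(\xi)|\le C_\alpha(1+|\xi|)^{-\beta-|\alpha|}.$$
The Matérn kernels, including the exponential kernel, are examples.
* **(Mo)** $Au(x)=a^{-1}\int_0^a u(x_1-s,x_2)\,ds$ with $0<a\le1/4$, and $\beta=1$. To make $A$ injective, images must vanish on the margin $1-a\le x_1<1$.

Let $X$ be the set of $v\in BV(\Omega)$ with $0\le v\le1$, subject to the margin condition in case (Mo). Put $X_V=\{v\in X:\mathrm{TV}(v)\le V\}$.

In [9], Getreuer, Tong and Vese combined the Rician likelihood with the total variation (TV) prior of [14]. Their maximum a posteriori model is non-convex, and they also proposed a convex approximation. In [11], Martín, Schiavi and Segura de León studied the non-convex model directly. In [3], Chen and Zeng obtained convexity by adding a penalty. In our notation their model is

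$$\inf_{v\ge0}\ \int_\Omega\Big[\frac{w^2}{2\sigma^2}-\log I_0\Big(\frac{fw}{\sigma^2}\Big)+\frac M\sigma(\sqrt w-\sqrt f)^2\Big]dx+\gamma\,\mathrm{TV}(v),\qquad w=SAv,\tag{1.2}$$

and it is convex for $M\ge M_0\approx0.94$. These works do not give convergence rates towards the true image. In fact, (1.2) is inconsistent for every choice of $\gamma$ (Proposition 6.3).

Such rates are known for additive Gaussian noise; see [5, 10] for denoising. In [6], del Álamo and Munk treated operators of order $\beta$ having a wavelet-vaguelette decomposition. In the planar white noise model, they showed that the minimax $L^q$ error, raised to the power $q$, is $N^{-\vartheta_G}$ up to logarithms, where

$$\vartheta_G(\beta,q)=\min\Big\{\frac q{4+2\beta},\ \frac1{2+2\beta}\Big\}.$$

In [13], Ray and Schmidt-Hieber studied one-dimensional inverse problems with a pointwise nonlinearity. They considered the Poisson, Bernoulli and variance links, and proved near-optimality of a pre-smoothing step. The Rician model differs from these because its Fisher information vanishes at zero intensity. A loss of accuracy from this kind of degeneracy is known in parametric mixed regression [4]. To our knowledge, the minimax rate over $X_V$ in (1.1) was not known even without blur.

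We prove that, for fixed $\sigma$ and $V$, the Rician exponent is

$$\vartheta(\beta,q)=\begin{cases}\min\Big\{\dfrac q{6+2\beta},\ \dfrac{q-(q-1)\beta}6,\ \dfrac1{2+4\beta}\Big\},&0\le\beta<1,\\[3mm] \min\Big\{\dfrac q{6+2\beta},\ \dfrac1{4+2\beta}\Big\}=\vartheta_G(\beta+1,q),&\beta\ge1.\end{cases}\tag{1.3}$$

It is attained by a convex model that uses neither $q$ nor $V$ (Theorem 6.1). Thus convexity costs nothing in the exponent. The noise itself does have a cost, since $\vartheta<\vartheta_G$ unless $\beta=0$ and $q\ge3$. We also obtain the exact order, logarithms included, for $q$ below an explicit threshold and, when $\beta<1$, for all but at most two values of $q$.

Behind (1.3) is a statement valid at every noise level. In the sense of Theorems 4.4 and 5.2, and up to a logarithm, the smallest contrast recoverable at resolution $h$ is

$$\varepsilon(h,n)=\frac{\sigma}{nh^{1+\beta}}\Big(1+\min\Big\{\frac\sigma h,\sqrt{nh}\Big\}\Big).\tag{1.4}$$

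The first factor is the visibility threshold under Gaussian noise, and the second is the Rician penalty. The term $\sigma/h$ comes from positivity. A region with little total intensity cannot contain much error. A region with more intensity is lit by its own blur, which restores some Fisher information.

Our model uses several known ideas. These are the unbiased statistic $f^2-2\sigma^2$ (see [12]), matching losses [2], multiscale TV estimation [5, 6], fidelities built on preprocessed data [8, 13], and level-dependent thresholds [7].

Section 2 collects facts on total variation and blurring. Section 3 introduces the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives the rates, treats Gaussian blur and returns to (1.2). Section 7 concludes.

## 2. Review of Total Variation and Blurring Operators

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A$. For dyadic $h\ge2/n$, let $\mathcal D_h$ be the partition of $\Omega$ into squares of side $h$. When $Q\in\mathcal D_h$ is fixed, $\bar g$ is the mean of $g$ over $Q$, $\langle g,g'\rangle=\overline{gg'}$, and $\|g\|^2=\overline{g^2}$. Norms on $\Omega$ are written $\|\cdot\|_{L^q}$.

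Fix an even $\chi\in C_c^\infty(\mathbb R^2)$ equal to one near the origin, and let $\phi_h$ have Fourier coefficients $\chi(h\xi)$. The Sobolev–Poincaré inequality and the translation estimate for $BV$ functions [1] give

$$\|v-\bar v\|\le Ch^{-1}|Dv|(Q),\qquad \|v-\phi_h*v\|_{L^1}\le Ch\,\mathrm{TV}(v).\tag{2.1}$$

Set $r=\lfloor\beta\rfloor+1$. Let $e_Q(g)$ be the distance in $\|\cdot\|$ from $g$ to the polynomials of degree at most $r$.

**Lemma 2.1.** *(a) In cases (Id) and (El), $\sum_{Q\in\mathcal D_h}e_Q(Av)\le Ch^{\beta-1}\mathrm{TV}(v)$ for $v\in BV(\Omega)$.*

*(b) In case (El), $\phi_h*v=\psi_h*Av$, where $|\psi_h(x)|\le C(h+|x|)^{-2-\beta}$. In particular, $\|\psi_h\|_{L^1}\le Ch^{-\beta}$.*

*(c) In case (El), the periodized kernel is at most $C|x|^{\beta'-2}$, where $\beta'=\min\{\beta,1\}$.*

*Here $|x|$ is the periodic distance to the origin.*

*Proof.* Case (Id) is (2.1). For (El), suppose that $\mu$ is supported in $|\xi|\le C2^j$ and satisfies $|\partial^\alpha\mu|\le C_\alpha2^{j(s-|\alpha|)}$. Integration by parts and Poisson summation give, for every $m$,

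$$\Big|\sum_{\xi\in\mathbb Z^2}\mu(\xi)e^{2\pi i\xi\cdot x}\Big|\le C_m2^{j(s+2)}(1+2^j|x|)^{-m}.\tag{2.2}$$

Take smooth dyadic cutoffs $\chi_j$, $j\ge0$, supported where $|\xi|\asymp2^j$ and summing to one on $\mathbb Z^2\setminus\{0\}$. Apply (2.2) to $\chi_j\chi(h\cdot)/\widehat K$ with $s=\beta$, and sum over $2^j\le C/h$. This proves (b). Applying it to $\chi_j\widehat K$ with $s=-\beta'$ and summing proves (c).

For (a), write $Av=\int v+\sum_j\Lambda_j*Dv$, where $\Lambda_j$ has symbol $\chi_j\widehat K\xi/(2\pi i|\xi|^2)$. By (2.2),

$$|\partial^\alpha\Lambda_j(x)|\le C_\alpha2^{j(1-\beta+|\alpha|)}(1+2^j|x|)^{-3}.$$

Let $\Lambda$ be any translate of a component of $\Lambda_j$. If $2^jh\le1$, Taylor's formula gives

$$\sum_Qe_Q(\Lambda)\le Ch^{r+1}2^{j(r+2-\beta)}(2^jh)^{-2}=Ch^{\beta-1}(2^jh)^{r-\beta}.$$

If $2^jh>1$, then $\sum_Qe_Q(\Lambda)\le\sum_Q\|\Lambda\|\le Ch^{\beta-1}(2^jh)^{-\beta}$. Since $\sum_Qe_Q$ is a seminorm, we may integrate these bounds against $|Dv|$. Summing over $j$, with $0<\beta<r$, proves (a). □

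In case (Mo), write $v^a(x)=v(x_1-a,x_2)$ and

$$Gv=\partial_1Av=(v-v^a)/a,\qquad\text{so that}\quad \mathrm{TV}(Gv)\le C\,\mathrm{TV}(v).$$

On a square $Q$ with center $x^Q$, put $z=S(x_1-x_1^Q)/h$. Then $|z|\le1/2$ and $\|z\|\ge1/4$. Define the slope $b_Q(g)=\langle g,z\rangle/\|z\|^2$.

**Lemma 2.2.** *In case (Mo), let $v\in BV(\Omega)$, $w=SAv$ and $b=b_Q(Av)$. Let $\omega(x_2)$ be the mean of $w$ over the horizontal sections of $Q$. Then*

$$\|w-\omega-bz\|+|b-h\,\overline{Gv}|\le C|DGv|(Q),\qquad |b|\le Ch\,\overline{|Gv|}.$$

*Proof.* Subtract from $Av$ its horizontal means and $\overline{Gv}\,(x_1-x_1^Q)$, and call the remainder $R$. The one-dimensional Poincaré inequality and (2.1) give

$$\|R\|\le Ch\|Gv-\overline{Gv}\|\le C|DGv|(Q).$$

Now $w=\omega+h\overline{Gv}\,z+SR$, while $\omega+bz$ is the orthogonal projection of $w$ onto the span of $z$ and the functions of $x_2$. This gives the first inequality. The second follows from the one-dimensional $L^1$ Poincaré inequality, because $z$ has zero horizontal means. □

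A *strip* is a complete horizontal row of squares of $\mathcal D_h$. The next lemma shows that the dim squares in a strip carry little mass in total, however numerous they are.

**Lemma 2.3.** *In case (Mo), let $h\le a$, $0\le v\in BV(\Omega)$ and $\mu>0$. Let $\mathcal Q$ consist of the squares in one strip on which $\overline{Av}\le\mu$. After at most $C$ squares are deleted, the remaining family $\mathcal Q'$ satisfies*

$$\sum_{Q\in\mathcal Q'}\int_Q(v+v^a)\,dx\le Ch\mu.$$

*Moreover, $\sum_{Q\in\mathcal Q}|b_Q(Av)|\le C\mu$.*

*Proof.* Let $v_0(x_1)$ be the vertical mean of $v$ in the strip. The horizontal side of each $Q\in\mathcal Q$ contains a point $y_Q$ with $\int_{y_Q-a}^{y_Q}v_0\le a\mu$.

Split the strip into at most $C$ blocks of consecutive squares, each block of length at most $a$. In each block, delete the first and last members $Q_1,Q_2$ of $\mathcal Q$. The sides of the remaining members lie in $[y_{Q_2}-a,y_{Q_2}]$. Their translates by $-a$ lie in $[y_{Q_1}-a,y_{Q_1}]$. Each block therefore contributes at most $2ah\mu$.

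For the last assertion, Lemma 2.2 gives $|b_Q(Av)|\le Ch^{-1}\int_Q(v+v^a)$ on $\mathcal Q'$. On a deleted square, $|b_Q(Av)|\le C\overline{Av}\le C\mu$. □

## 3. A Convex Rician Restoration Model

### 3.1. Local fits

Fix $Q\in\mathcal D_h$. In cases (Id) and (El), let $\mathcal P$ consist of the functions $S\tilde p$, where $\tilde p$ is a polynomial of degree at most $r$, and put $|p|_*=\|p\|$. In case (Mo), let $\mathcal P=\mathrm{span}\{1,z\}$ and $|p|_*=\|p-\bar p\|$. Let $P$ be the orthogonal projection onto $\mathcal P$. Note that $PS=P$.

There is $m_*\ge2$ such that, for $nh\ge m_*$ and $p,p'\in\mathcal P$,

$$\sup_Q|\tilde p|\le C\|S\tilde p\|,\qquad \overline{|p|\,p'^2}\ge c\|p\|\|p'\|^2,\qquad \|Pg\|\le C\,\overline{|g|}.\tag{3.1}$$

Indeed, the first two inequalities hold without pixel averaging, by scaling and compactness, since a product of nonzero polynomials is nonzero. They persist because $\sup|\tilde p-S\tilde p|\le C(nh)^{-1}\sup|\tilde p|$. The third follows from the first by duality.

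For a function $y$ on $Q$, define

$$T(y)=\arg\min_{p\in\mathcal P}\int_Q\Big(\frac13|p|^3-yp\Big)dx.$$

This problem is strictly convex and has bounded dimension. Its solution is characterized by $P(p|p|)=Py$.

**Lemma 3.1.** *Let $nh\ge m_*$. If $p=T(y)$ and $p'=T(y')$, then*

$$\|p-p'\|\,(\|p\|+\|p'\|)\le C_0\|P(y-y')\|.$$

*Moreover, $\|w\|\le\|T(w^2)\|$ for every bounded $w$.*

*Proof.* For real $s,s'$, we have $(s|s|-s'|s'|)(s-s')\ge\frac12(|s|+|s'|)(s-s')^2$. Hence (3.1) gives

$$c(\|p\|+\|p'\|)\|p-p'\|^2\le\langle p|p|-p'|p'|,\,p-p'\rangle=\langle P(y-y'),\,p-p'\rangle.$$

The first assertion follows from the Cauchy–Schwarz inequality. For $p=T(w^2)$, testing against constants gives $\|w\|^2=\overline{p|p|}\le\|p\|^2$. □

### 3.2. The model, and existence and uniqueness of a solution

In case (El), fix $0<\rho<1/8$ such that $K\ge c$ on $|x|\le4\rho$. Fix $0<c_*\le1/8$, with $c_*\le\rho/2$ in case (El) and $c_*\le a$ in case (Mo). With the notation (1.4), set $\varepsilon_h=\varepsilon(h,n)$. When $h\le\varepsilon_h$, set also

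$$t_h=\log(e\varepsilon_h/h),\qquad \varepsilon_h^+=\varepsilon(h,n/\sqrt{t_h}),\qquad \delta_h=h^\beta\varepsilon_h^+,\qquad \lambda_h=\max\{h,\delta_h\}.$$

Thus $t_h\ge1$ and $\varepsilon_h\le\varepsilon_h^+\le\sqrt{t_h}\,\varepsilon_h$. The model uses the scales

$$\mathcal H=\{h\text{ dyadic}:\ h\le c_*,\ \ h\le\varepsilon_h,\ \ nh\ge m_*\sqrt{t_h}\}.$$

For $h\in\mathcal H$ and $Q\in\mathcal D_h$, compute $\hat p_Q=T(f^2-2\sigma^2)$. Call $Q$ *bright* if $\|\hat p_Q\|\ge\lambda_h$, and *dark* otherwise. Define

$$s_Q(v)=\begin{cases}\big(|PAv-\hat p_Q|_*-\kappa\delta_h\big)_+,&Q\text{ bright},\\[1mm] \big(\overline{Av}-2\kappa\lambda_h\big)_+,&Q\text{ dark}.\end{cases}$$

The constant $\kappa\ge1$ depends only on $A$ and is fixed in Lemma 4.1. Our model is

$$\min_{v\in X}\ J(v):=\mathrm{TV}(v)+F(v)+\int_\Omega v^2dx,\qquad F(v)=\max_{h\in\mathcal H}\ h^{1-\beta}\sum_{Q\in\mathcal D_h}s_Q(v),\tag{3.2}$$

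with $F=0$ if $\mathcal H$ is empty. The quadratic term is at most one and serves only to ensure uniqueness.

**Proposition 3.2.** *The model (3.2) is strictly convex and has a unique solution $\hat u$, which is a measurable function of $f$.*

*Proof.* Each $s_Q$ is convex, so $J$ is strictly convex. By (3.1),

$$|F(v)-F(v')|\le Cn^{1+\beta}\|v-v'\|_{L^1}.\tag{3.3}$$

The sets $X_V$ are compact in $L^1$, and TV is lower semicontinuous. Hence a unique minimizer exists. For each of the finitely many patterns of bright squares, compactness and uniqueness show that it depends continuously on $(\hat p_Q)$. This gives measurability. □

## 4. Error Estimates for Simultaneous Deblurring and Denoising

We first show that the true image has bounded expected energy. We then show that any two images of bounded energy are close.

### 4.1. The energy of the true image

Let $u\in X$ be the true image, and put $w=SAu$ and $p_Q^\circ=T(w^2)$.

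**Lemma 4.1.** *If $\kappa$ is large enough, then for $h\in\mathcal H$ and $Q\in\mathcal D_h$,*

$$s_Q(u)\le|Pw-p_Q^\circ|_*+\Delta_Q,\qquad\text{where }\ \Delta_Q\ge0\ \text{ and }\ \mathbb E\Delta_Q\le Ch^{1+\beta}\frac h{\varepsilon_h}.$$

*Proof.* We omit the subscripts on $t,\delta,\lambda,\hat p,p^\circ$. Put

$$\xi=f^2-2\sigma^2-w^2=2w\eta_1+(\eta_1^2+\eta_2^2-2\sigma^2),\qquad Y=\frac{C_0\,nh\,\|P\xi\|}{\sigma(\|w\|+\sigma)}.$$

The square contains $(nh)^2$ pixels, and an orthonormal basis of $\mathcal P$ is uniformly bounded by (3.1). For each coordinate of $P\xi$, apply the Gaussian tail bound to the first term of $\xi$. Apply Bernstein's inequality [16, Section 2.8] to the second, whose pixel values are centered exponential variables. This gives

$$\mathbb P(Y>s)\le C\exp(-c\min\{s^2,\,s\,nh\}).$$

Since $nh\ge\sqrt t$, this is at most $Ce^{-cs\sqrt t}$ for $s\ge\sqrt t$. Fix $\kappa$ so large that $\mathbb E(Y-\kappa\sqrt t)_+\le Ce^{-2t}$, and define $\Delta_Q=\delta t^{-1/2}(Y-\kappa\sqrt t)_+$. The expectation bound follows from $\delta t^{-1/2}\le h^\beta\varepsilon_h$ and $e^{-t}\le h/\varepsilon_h$.

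Formula (1.4) can be rewritten as

$$\delta=\nu\Big(1+\frac\sigma{\lambda'}\Big),\qquad \nu=\frac{\sigma\sqrt t}{nh},\qquad \lambda'=\max\{h,\sqrt{\sigma\nu}\}.\tag{4.1}$$

If $\lambda'>h$, then $\lambda'=\sigma\nu/\lambda'\le\delta$. Thus $\lambda'\le\lambda$ in all cases.

Let $\Gamma=\|\hat p\|+\|p^\circ\|$. By Lemma 3.1, $\bar w\le\|w\|\le\|p^\circ\|\le\Gamma$. If $\Gamma<\lambda$, then $Q$ is dark and $s_Q(u)=0$. Otherwise, Lemma 3.1 gives

$$\|\hat p-p^\circ\|\le\frac{\sigma Y}{nh}\Big(1+\frac\sigma\Gamma\Big)\le\frac{\delta Y}{\sqrt t}\le\kappa\delta+\Delta_Q.$$

For a bright square, the claim follows from the triangle inequality. For a dark square, $\bar w\le\|p^\circ\|\le\lambda+\kappa\delta+\Delta_Q\le2\kappa\lambda+\Delta_Q$. □

**Lemma 4.2.** *For $h\in\mathcal H$, we have $\sum_{Q\in\mathcal D_h}|Pw-p_Q^\circ|_*\le Ch^{\beta-1}\mathrm{TV}(u)$.*

*Proof.* Squares on which $w=0$ contribute nothing. On any other square, every $p\in\mathcal P$ equals $T(p|p|)$, so Lemma 3.1 gives

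$$\|p^\circ-p\|\le C_0\|P(w^2-p|p|)\|/\|w\|.\tag{4.2}$$

In cases (Id) and (El), take $p=Pw$. Since $w\ge0$, we have $\big|w^2-p|p|\big|\le(w+|p|)|w-p|$. By (3.1) and (4.2), $\|p^\circ-p\|\le C\|w-p\|\le Ce_Q(Au)$. Lemma 2.1(a) finishes these cases.

Motion blur does not smooth vertically, so case (Mo) needs another argument. By Lemma 2.2,

$$w=w_0+R,\qquad w_0=\omega+bz,\qquad \|R\|\le C|DGu|(Q).$$

By orthogonality, $\|w_0\|,\|R\|\le\|w\|$. Take $p=\|\omega\|+bz$, for which $|p-Pw|_*=0$. We split $w^2-p|p|$ into three differences.

First, $\overline{|w^2-w_0^2|}\le2\|w\|\|R\|$. Second, averaging in $x_2$ gives

$$P(w_0^2-p^2)=2b(\bar\omega-\|\omega\|)z.$$

Third, $p\ge\bar\omega+bz$, which is the vertical mean of $w-R$. Since $w\ge0$, the negative part of $p$ satisfies $\|p_-\|\le\|R\|$. The mean of $p^2-p|p|=2p_-^2$ is therefore at most $2\|w\|\|R\|$. Now (4.2) yields

$$|Pw-p^\circ|_*\le C|DGu|(Q)+C|b|\,\frac{\|\omega\|-\bar\omega}{\|w\|}.\tag{4.3}$$

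Let $\Sigma$ be the strip containing $Q$, and put $\tau=a^{-1}|Du|(\Sigma)$. Before pixel averaging, $\omega(x_2)$ is the integral of $u(\cdot,x_2)$ against a continuous weight bounded by $1/a$. Its oscillation is thus at most $\tau$. Since $\|w\|\ge\|\omega\|\ge\bar\omega=\bar w$,

$$\frac{\|\omega\|-\bar\omega}{\|w\|}=\frac{\|\omega-\bar\omega\|^2}{\|w\|(\|\omega\|+\bar\omega)}\le\min\Big\{1,\frac{\tau^2}{\bar w^2}\Big\}.$$

This vanishes if $\tau=0$. Otherwise, group the squares of $\Sigma$ according to whether $\bar w\le\tau$ or $2^{j-1}\tau<\bar w\le2^j\tau$, $j\ge1$. By Lemma 2.3, the last terms in (4.3) sum over $\Sigma$ to at most

$$C\sum_{j\ge0}4^{-j}2^j\tau\le C|Du|(\Sigma).$$

Summing (4.3) over all strips gives $C\,\mathrm{TV}(u)$, as required for $\beta=1$. □

The ratio $\varepsilon_h/h$ at least doubles when $h$ is halved. Hence $\sum_{h\in\mathcal H}h/\varepsilon_h\le2$. Since $\mathcal D_h$ has $h^{-2}$ squares, the two lemmas imply

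$$\mathbb EJ(u)\le1+C\,\mathrm{TV}(u)+\sum_{h\in\mathcal H}h^{1-\beta}\sum_{Q\in\mathcal D_h}\mathbb E\Delta_Q\le C(1+\mathrm{TV}(u)).\tag{4.4}$$

### 4.2. Stability

**Proposition 4.3.** *Let $v,v'\in X$ and $Z=1+J(v)+J(v')$. For all data $f$ and all $h\in\mathcal H$,*

$$\int_\Omega(|v-v'|-C\varepsilon_h^+)_+\,dx\le CZh.$$

*Proof.* Put $g=v-v'$, $U=v+v'$ and $s_Q=s_Q(v)+s_Q(v')$. Then

$$\mathrm{TV}(g)\le Z,\qquad \sum_{Q\in\mathcal D_h}s_Q\le Zh^{\beta-1},\qquad |g|\le U,\qquad |Ag|\le AU.$$

On a bright square, $|PAg|_*\le2\kappa\delta_h+s_Q$. On a dark square, $\overline{AU}\le4\kappa\lambda_h+s_Q$.

Call a dark square *black* if $\delta_h<h$ and $s_Q\le h$, and let $B$ be the union of the black squares. On any other dark square, $\lambda_h\le\delta_h+s_Q$. Therefore, by (3.1),

$$\overline{AU}\le5\kappa h\ \text{ on black squares},\qquad |PAg|_*\le C(\delta_h+s_Q)\ \text{ on all others}.\tag{4.5}$$

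*Cases (Id) and (El).* Let $\tilde p$ be the best polynomial approximation of $Ag$ on $Q$. Since $S\tilde p=P\tilde p$, (3.1) gives

$$\sup_Q|\tilde p|\le C\big(\|PAg\|+e_Q(Ag)\big).$$

Combining $|Ag|\le|\tilde p|+|Ag-\tilde p|$ with (4.5) and Lemma 2.1(a), we obtain

$$|Ag|\le C\delta_h+Ch\mathbf 1_B+R,\qquad R\ge0,\qquad \|R\|_{L^1}\le CZh^{1+\beta}.\tag{4.6}$$

In case (Id), $\delta_h=\varepsilon_h^+\ge h$, and the proof is complete.

In case (El), let $B'$ be the $\rho$-neighborhood of $B$. For $x\in B'$, there is a black square lying within distance $2\rho$ of $x$. On this square, $AU\ge c\int_{|y-x|\le2\rho}U(y)\,dy$. By (4.5), this integral is at most $Ch$. Boundedly many such discs cover $B'$, so

$$\int_{B'}|g|\le\int_{B'}U\le Ch.$$

Outside $B'$, Lemma 2.1(b) gives $|\psi_h|*\mathbf 1_B\le C$. Using (4.6) and $h\le\varepsilon_h^+$, we find there that

$$|g|\le|g-\phi_h*g|+|\psi_h*Ag|\le C\varepsilon_h^++|g-\phi_h*g|+|\psi_h|*R.$$

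The last two terms have $L^1$ norm at most $CZh$. This proves case (El).

*Case (Mo).* On a square that is not black, Lemma 2.2, (4.5) and (2.1) give

$$h|\overline{Gg}|\le C\big(\delta_h+s_Q+|DGg|(Q)\big),\qquad \int_Q|Gg-\overline{Gg}|\le Ch|DGg|(Q).$$

Since $\delta_h=h\varepsilon_h^+$, summation yields $\int_{\Omega\setminus B}(|Gg|-C\varepsilon_h^+)_+\le CZh$.

On $B$, use $a|Gg|\le U+U^a$ and apply Lemma 2.3 to $U$ with $\mu=5\kappa h$. Each strip contributes at most $Ch^2$. This includes the deleted squares, because $U\le2$. Hence $\int_B|Gg|\le Ch$, and

$$\int_\Omega(|Gg|-C\varepsilon_h^+)_+\le CZh.$$

Finally, $g$ vanishes on the margin, so telescoping gives

$$g(x)=a\sum_{0\le j\le x_1/a}Gg(x_1-ja,x_2).$$

The sum has a bounded number of terms, and the assertion follows. □

**Theorem 4.4.** *Let $A$ be of type (Id), (El) or (Mo). For all $n$, $\sigma>0$, $u\in X$ and $h\in\mathcal H$, the solution of (3.2) satisfies*

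$$\mathbb E\int_\Omega(|\hat u-u|-C\varepsilon_h^+)_+\,dx\le C(1+\mathrm{TV}(u))\,h,$$

*where $C$ depends only on $A$.*

*Proof.* Since $J(\hat u)\le J(u)$, this follows from Proposition 4.3 and (4.4). □

**Remark 4.5.** The theorem also holds if (3.2) is restricted to images that are constant on the cells of a dyadic grid of mesh $\ell\asymp n^{-1-\beta}$. To see this, average $u$ over the cells, and set it to zero on cells meeting the margin in case (Mo). The result $u_\ell$ satisfies

$$\mathrm{TV}(u_\ell)+\ell^{-1}\|u-u_\ell\|_{L^1}\le C(1+\mathrm{TV}(u)).$$

By (3.3), $J(u_\ell)\le C(1+J(u))$, which suffices for the proof. Given the local fits, the restricted model is a second-order cone program of size polynomial in $N$.

## 5. Lower Bounds for Arbitrary Restoration Methods

**Lemma 5.1.** *The Kullback–Leibler divergence between the Rician laws with amplitudes $w,w'\ge0$ is at most*

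$$C\,\frac{(w-w')^2}{\sigma^2}\min\Big\{1,\frac{\max\{w,w'\}^2}{\sigma^2}\Big\}.$$

*Proof.* By scaling, take $\sigma=1$. Taking a modulus cannot increase divergence, so the Gaussian bound $(w-w')^2/2$ holds.

Suppose now that $w,w'\le1$. The density relative to the Rayleigh law is $L_w=e^{-w^2/2}I_0(fw)\ge e^{-1/2}$. The power series give $I_0(s)\le e^s$ and $I_1(s)\le sI_0(s)/2$. Thus $|\partial_wL_w|\le w(1+f^2)e^f$. The function $(1+f^2)e^f$ is square integrable under the Rayleigh law. The divergence is at most the Rayleigh expectation of $(L_w-L_{w'})^2/L_{w'}$, which proves the remaining bound. □

Put $\varepsilon_h^-=\varepsilon_h^+$ if $\beta<1$, and $\varepsilon_h^-=\varepsilon_h$ if $\beta\ge1$.

**Theorem 5.2.** *Let $A$ be of type (Id), (El) or (Mo), and let $V>0$. There is $c>0$, depending only on $A$ and $V$, with the following property. For all $n$, $\sigma>0$ and $h\in\mathcal H$ with $\varepsilon_h^-\le1$, every estimator $\tilde u$ satisfies*

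$$\sup_{u\in X_V}\mathbb E\int_\Omega(|\tilde u-u|-c\,\varepsilon_h^-)_+\,dx\ge ch.$$

*Proof.* Write $\varepsilon=\varepsilon_h^-\in[h,1]$ and $\delta=\varepsilon h^\beta$.

*Step 1: the images.* Let $L$ be the largest power of four not exceeding $\max\{4,\varepsilon/(2h)\}$. Then $L\ge4$, $L\asymp\varepsilon/h$ and $Lh\le1/2$. Tile $\{x_1<1/2\}$ by cells consisting of $L$ squares of $\mathcal D_h$. The cells are squares in cases (Id) and (El), and horizontal rows in case (Mo). Their number is of order $1/(\varepsilon h)$.

Fix $\varphi,\zeta_0\in C_c^\infty((0,1)^2)$ such that $\zeta=\partial_1^r\zeta_0$ is nonzero and $|\zeta|\le\varphi\le1/2$. Let $\varphi_Q,\zeta_Q$ be their copies on $Q$, with the same amplitudes. Each cell has a list of $m$ patterns.

* If $\beta<1$, the patterns are the $m=L$ functions $\varphi_Q$ with $Q$ in the cell.
* If $\beta\ge1$, they are the $m=4$ functions $\varphi_Q+j\zeta_Q/3$, $0\le j\le3$, for one fixed $Q$ in the cell.

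Choose one pattern in each cell, and let $u$ be $\alpha\varepsilon$ times their sum, where $0<\alpha\le1$. Then $\mathrm{TV}(u)\le C\alpha$, so $u\in X_V$ for small $\alpha$.

*Step 2: the blurred images are dim.* We claim that

$$0\le Au\le C(\delta+h).\tag{5.1}$$

This is immediate in case (Id). In case (El), use Lemma 2.1(c). The nine cells nearest to a point contribute at most $C\varepsilon h^{\beta'}\le C(\delta+h)$. The others contribute at most $C(\varepsilon/L)\int_\Omega|y|^{\beta'-2}dy\le Ch$. In case (Mo), a horizontal line meets at most $1/(2Lh)$ patterns, each contributing at most $\varepsilon h/a$. Their total is at most $Ch$.

*Step 3: the divergences.* If $u$ and $u'$ differ in one cell, then

$$\|A(u-u')\|_{L^2}^2\le C\alpha^2\delta^2h^2.\tag{5.2}$$

In cases (Id) and (El), let $\theta=\varphi$ for $\beta<1$ and $\theta=\zeta$ for $\beta\ge1$. Parseval's identity gives

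$$\|A\theta_Q\|_{L^2}^2\le Ch^4\sum_{\xi\in\mathbb Z^2}(1+|\xi|)^{-2\beta}|\hat\theta(h\xi)|^2\le Ch^{2+2\beta}.$$

For $|\xi|>1/h$ we used the rapid decay of $\hat\theta$. For $|\xi|\le1/h$ we used $2\beta<2$ in the first case and $|\hat\zeta(y)|\le C|y|^r$ in the second. In case (Mo), $\zeta$ has zero horizontal integrals. Thus $A\zeta_Q$ is supported in two squares of side $h$ and is bounded by $h/a$. This proves (5.2).

Let $t=t_h$ if $\beta<1$, and $t=1$ otherwise. Then (4.1) holds for the present $\delta$ and $t$, and $t\le C\log m$. By Lemma 5.1, (5.1) and (5.2), the divergence between the two laws of $f$ is at most

$$C\alpha^2t\Big[\frac\delta\nu\min\Big\{1,\frac{\delta+h}\sigma\Big\}\Big]^2.$$

If $\lambda'\ge\sigma$, the bracket is at most $2$. Otherwise $\delta\le2\sigma\nu/\lambda'\le2\lambda'$ and $h\le\lambda'$, so the bracket is at most $6$. For a small fixed $\alpha$, the divergence is therefore at most $\frac14\log m$.

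*Step 4: testing.* Choose the patterns independently and uniformly, and condition on all cells but one. By Fano's inequality [15, Chapter 2], any rule for identifying the remaining pattern fails with probability at least

$$1-\frac{\frac14\log m+\log2}{\log m}\ge\frac14.$$

For some $c_1>0$, any two patterns of a cell differ by at least $4c_1$ on a set of area at least $c_1h^2$. Consider the loss $\int(|\tilde u-u|-c_1\alpha\varepsilon)_+$ over that cell. Its values for two different patterns have sum at least $2c_1^2\alpha\varepsilon h^2$.

Use the rule that selects a pattern of smallest loss. Whenever it fails, the true loss is at least $c_1^2\alpha\varepsilon h^2$. Summing over the cells gives an average total loss of at least $ch$. □

## 6. Minimax Rates

In this section $\sigma,V>0$ and $1\le q<\infty$ are fixed, and constants may depend on them. Define

$$\mathcal R_q=\inf_{\tilde u}\sup_{u\in X_V}\mathbb E\|\tilde u-u\|_{L^q}^q,\qquad \widehat{\mathcal R}_q=\sup_{u\in X_V}\mathbb E\|\hat u-u\|_{L^q}^q.$$

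Put $q_0=3$ if $\beta=0$, and $q_0=1+1/(2+\beta)$ if $\beta>0$. Put also $q_1=1+2/(1+2\beta)$.

**Theorem 6.1.** *Let $A$ be of type (Id), (El) or (Mo), and let $\vartheta$ be given by (1.3). For all large $N$,*

$$cN^{-\vartheta}\le\mathcal R_q\le\widehat{\mathcal R}_q\le C(\log N)^{1+\vartheta}N^{-\vartheta}.$$

*Moreover:*

*(i) If $q<q_0$, then $\mathcal R_q\asymp\widehat{\mathcal R}_q\asymp N^{-\vartheta}$.*

*(ii) If $\beta<1$, $q>q_0$ and $q\ne q_1$, then $\mathcal R_q\asymp\widehat{\mathcal R}_q\asymp(\log N/N)^{\vartheta}$.*

*Proof.* For large $N$, the set $\mathcal H$ is a range of consecutive dyadic scales. Its largest element satisfies

$$h_0\asymp\varepsilon_{h_0}^+\asymp N^{-1/(6+2\beta)},$$

and $t_h\asymp1+\log(h_0/h)$. At its smallest element, $nh\asymp\sqrt{t_h}$, so $\varepsilon_h^+\ge c$. Halving $h$ multiplies $\varepsilon_h^+$ by a factor between $\sqrt2$ and $C$. Hence the smallest $h_1\in\mathcal H$ with $\varepsilon_{h_1}^+\le1$ satisfies $\varepsilon_{h_1}^+\asymp1$.

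Let $C_1$ be the constant in Theorem 4.4. For $0\le s\le1$,

$$s^q\le Ch_0^q+C\sum_{h_1\le h\le h_0}(\varepsilon_h^+)^{q-1}(s-C_1\varepsilon_h^+)_+.$$

Indeed, if $s\le2C_1\varepsilon_{h_0}^+$, the first term suffices. Otherwise, use the smallest scale in the sum for which $2C_1\varepsilon_h^+\le s$; at that scale $s\le C\varepsilon_h^+$. In the other direction, $s^q\ge(c\varepsilon)^{q-1}(s-c\varepsilon)_+$ for all $s\ge0$. Theorems 4.4 and 5.2 therefore give

$$c\max_{h\in\mathcal H,\ \varepsilon_h^-\le1}h(\varepsilon_h^-)^{q-1}\le\mathcal R_q\le\widehat{\mathcal R}_q\le C\sum_{h_1\le h\le h_0}h(\varepsilon_h^+)^{q-1}.\tag{6.1}$$

By (1.4),

$$\varepsilon_h^+\asymp\min\big\{(t_h/N)^{1/2}h^{-2-\beta},\ (t_h/N)^{1/4}h^{-1/2-\beta}\big\}.$$

For $\beta=0$, only the second branch is needed. For $\beta\ge1$, only the first is needed on $[h_1,h_0]$. For $0<\beta<1$, the first applies above a scale $h_2\asymp(\log N/N)^{1/6}$, and the second below it. The terms of the sum at the endpoints of these ranges are as follows.

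| Scale | Order of $h(\varepsilon_h^+)^{q-1}$ |
|---|---|
| $h_0$ | $N^{-q/(6+2\beta)}$ |
| $h_2$, for $0<\beta<1$ | $(\log N/N)^{(q-(q-1)\beta)/6}$ |
| $h_1$, for $\beta<1$ | $(\log N/N)^{1/(2+4\beta)}$ |
| $h_1$, for $\beta\ge1$ | $(\log N/N)^{1/(4+2\beta)}$ |

On the two branches, the power of $h$ in the summand is $1-(q-1)(2+\beta)$ and $1-(q-1)(1/2+\beta)$, respectively. Replacing $t_h$ by $C\log N$ and maximizing these powers bounds each of the $O(\log N)$ terms by $C(\log N/N)^\vartheta$. This proves the general upper bound.

For the lower bound, evaluate the left side of (6.1) at the listed scales. When $\beta\ge1$, replace $h_1$ by the smallest scale with $\varepsilon_h\le1$, which has order $N^{-1/(4+2\beta)}$.

Finally, under (i) or (ii), the power of $h$ is nonzero on each branch that is needed. Since $t_h\le t_{2^{-j}h}\le C(1+j)t_h$, the sum over each branch is comparable to an endpoint term. The dominant scale is $h_0$ for $q<q_0$, $h_2$ for $q_0<q<q_1$, and $h_1$ for $q>q_1$. In each of these cases $\varepsilon_h^-\asymp\varepsilon_h^+$ at the dominant scale, so the two sides of (6.1) match. □

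For the mean squared error, the exponent is

$$\vartheta(\beta,2)=\begin{cases}(2-\beta)/6,&0\le\beta\le1/2,\\ 1/(2+4\beta),&1/2\le\beta\le1,\\ 1/(4+2\beta),&\beta\ge1.\end{cases}$$

In particular, the denoising risk has exact order $N^{-1/3}$, whereas the Gaussian exponent is $1/2$.

Besides the identity and motion blur, [3] considers Gaussian blur. Here the rate is logarithmic and follows by a standard argument.

**Proposition 6.2.** *Let $\widehat K(\xi)=e^{-s|\xi|^2}$ with $s>0$ fixed. Define $\hat u$ by (3.2), using this blur and the parameters of case (Id). Then $\mathcal R_q\asymp\widehat{\mathcal R}_q\asymp(\log N)^{-1/2}$.*

*Proof.* The blur is nonnegative and does not increase the $L^1$ norm or TV. Hence Lemma 2.1(a), (4.4) and (4.6) hold with $\beta=0$. For $g=\hat u-u$, the scale $h_0$ gives $\mathbb E\|Ag\|_{L^1}\le CN^{-1/6}$. Inverting $A$ on the frequencies of $\phi_\ell$ and using (2.1), we obtain

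$$\mathbb E\|g\|_{L^q}^q\le\mathbb E\|g\|_{L^1}\le C\ell+Ce^{C/\ell^2}N^{-1/6}.$$

Taking $\ell$ to be a large multiple of $(\log N)^{-1/2}$ proves the upper bound.

For the lower bound, take a smooth, even, nonzero $\mu\ge0$ supported in $1\le|y|\le2$. Put

$$\theta(x)=\ell\sum_{j\in\mathbb Z}\mu(\ell j)e^{2\pi ijx_1}.$$

As in (2.2), $|\theta|+\ell|\partial_1\theta|\le C(1+|x_1|/\ell)^{-2}$. Also $\theta\ge c$ for $|x_1|\le c\ell$, when $\ell$ is small. For a small fixed $\alpha$, the images $u_\pm=1/2\pm\alpha\theta$ belong to $X_V$ and satisfy $\|u_+-u_-\|_{L^q}^q\ge c\ell$. The divergence of their data laws is at most $CNe^{-2s/\ell^2}$. This tends to zero when $\ell$ is a small multiple of $(\log N)^{-1/2}$. The two-point testing bound [15, Chapter 2] finishes the proof. □

We end by showing why a fidelity different from (1.2) was needed.

**Proposition 6.3.** *Let the true image be $u=0$, and let $A$ be any of the blurs above. Let $u^*$ minimize (1.2), with any $\gamma\ge0$ and $M\ge M_0$, possibly depending on the data. There is an absolute constant $c>0$ such that $\mathbb P(\|u^*\|_{L^1}\ge c\sigma)\to1$ as $N\to\infty$.*

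*Proof.* Put $w=SAu^*$ and $\mu=\int w=\|u^*\|_{L^1}$. Adding a positive constant to $u^*$ leaves TV unchanged, so the derivative of the fidelity in this direction is nonnegative. Since $f>0$ almost surely, this forces $w>0$. As $I_0$ is increasing, it also gives $\int\sqrt{f/w}\le1+\mu/(M\sigma)$. By Hölder's inequality,

$$\Big(\int f^{1/3}\Big)^3\le\Big(\int\sqrt{f/w}\Big)^2\int w\le\mu\Big(1+\frac\mu{M_0\sigma}\Big)^2.$$

By the law of large numbers, the left side converges in probability to a positive absolute multiple of $\sigma$. □

The mean correction in [3] does not remove this error. It resets the mean of the restored image to $\int\sqrt{(f^2-1.2\sigma^2)_+}$, which also has a positive limit when $u=0$.

## 7. Conclusion

For bounded images of bounded variation under Rician noise, we have found the minimax exponent in every $L^q$ loss for denoising, elliptic blur, and horizontal motion blur with a black margin. One strictly convex model attains these exponents. It also attains the optimal logarithmic rate for Gaussian blur.

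The exact logarithmic factor remains undetermined for $\beta\ge1$ with $q\ge q_0$, and for $\beta<1$ with $q\in\{q_0,q_1\}$. The constants in the model have not been optimized, and its numerical performance has not been studied here.
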